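# Greedy Action Selection and Expected Nash Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare Q-Learning (Fan, Peng, Tian and Fain) stores one vector per state-action pair and consults the reward accumulated so far only when it selects an action. We ask how much expected Nash Social Welfare this selection rule can secure when it is given the best possible table. For two users the answer is polylogarithmic. If $\ell$ is the logarithm of the effective horizon times the reward range, the worst-case loss lies between $\ell^{1/2-o(1)}$ and $O(\ell^2)$, whatever the number of states. Stationary policies admit no bound of this kind. The upper bound comes from a new model-free algorithm for any number $n$ of users, whose table is indexed neither by time nor by accumulated reward. The algorithm converges almost surely, and its greedy policy is within a factor $e(1+\ell)(1+\ell/n)^{n-1}$ of the best history-dependent policy. With deterministic transitions the factor is $e(1+\ell)$.

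## 1 Introduction

Suppose a county lets a learning agent route a mobile clinic among its villages. Road closures make the visits unpredictable, and a season in which some village goes unvisited counts as a failure. The agent must therefore take into account whom it has already served. It could learn a separate plan for every possible record of past visits, but a long season has very many records. It would be more convenient to learn one small table about the future and combine it with the record at the moment of decision.

Fan, Peng, Tian and Fain [1] proposed this design for maximizing expected Nash Social Welfare (NSW) in a multi-objective Markov decision process (MOMDP). After $c$ steps, with discounted reward $\mathbf r_{acc}$ in hand, their algorithm plays

$$\arg\max_a\ \mathrm{NSW}\big(\mathbf r_{acc}+\gamma^c\,\mathbf Q(s,a)\big).\tag{1}$$

They motivate (1) with an example in which stationary policies lose a factor $n$, and they give no approximation guarantee.

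In this paper we separate the selection rule from the method used to fill the table. *Is there always a table for which (1) is approximately optimal?* We show that there is, that the approximation factor cannot be made constant, and that a suitable table can be learned.

### 1.1 Contributions and Outline

Sections 2–4 give related work, definitions and the problem. Write $\ell=\ln\frac{\Delta}{1-\gamma}$, where $\Delta$ bounds the ratio between any two positive rewards of the same user.

1. In Section 5 we prove lower bounds. Stationary policies can lose a factor $(N/4)^{n-1}$ on $O(nN)$ states, with $\ell$ fixed (Theorem 1). Rule (1) can lose $\ell^{(n-1)/2-o(1)}$ with every table (Theorem 2).
2. In Section 6.1 we give *Coalition Q-Learning*. It converges (Theorem 3) and attains the factor $\rho=e(1+\ell)(1+\ell/n)^{n-1}$ with $2^n-1$ numbers per state-action pair (Theorem 4). With $n$ numbers per pair, the storage used in [1], it attains $n!\,\rho$ in expectation.
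3. In Section 6.2 we return to rule (1). For two users, the rule itself loses at most $e(1+\ell)(2+\ell)$. For $n$ users it loses at most $n!\,\rho$ if each action may hold $n-1$ vectors, and at most $n!\,e^{\ell}$ with a single vector (Theorem 5).

## 2 Related Work

The closest guarantee is due to Peng, Tian and Fain [2]. They obtain arbitrarily small additive error by dynamic programming over states, times and a grid of accumulated rewards. The grid size is polynomial in the horizon, with degree proportional to $n$. More recent methods also condition on accumulated reward [3, 4]. Our guarantee is coarser, but it is multiplicative, and the table size does not depend on the horizon or the rewards. To our knowledge, no approximation guarantee for expected NSW was known for such a table.

Vamplew et al. [5] show that tables of expected returns can mislead nonlinear action selection. Theorem 2 applies to all tables, however they are obtained. Separations between Markov and history-dependent policies are known for other objectives, including state entropy [6] and max@$k$ [7].

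We borrow several ideas. Our update expands a product as in moment recursions [8], ranges over subsets as in Held and Karp [9], and takes a certainty equivalent at each step as in recursive utility [10]. Acting on the best of several value functions resembles generalized policy improvement [11]. Bounding relative increments by a logarithm is standard in online allocation [12]. The geometric prizes in Theorem 2 follow the usual bad example for prophet inequalities with dependent variables [13].

## 3 Preliminaries

**Multi-objective Markov decision processes.** An MOMDP has finitely many states and actions, a start state $s_1$, transition probabilities $P(s'\mid s,a)$, and a discount factor $\gamma\in(0,1)$. Rewards $R(s,a)\in\mathbb R_{\ge0}^n$ go to $n\ge2$ users. Terminal states are absorbing and pay nothing. Along a trajectory, put

$$y_t=\gamma^{t-1}R(s_t,a_t),\qquad x_t=y_1+\dots+y_t,\qquad x_0=0,\qquad G=\lim_t x_t.$$

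For a vector $v$ and a set $U\subseteq[n]$, write $v^U=\prod_{i\in U}v_i$, with $v^\emptyset=1$. Throughout, $p=1/n$ and $0/0=0$.

**Welfare.** We have $\mathrm{NSW}(v)=(v^{[n]})^{p}$. The value of a policy is $J(\pi)=\mathbb E_\pi[\mathrm{NSW}(G)]$. Let $\mathrm{OPT}$ be its supremum over all history-dependent policies, and assume $\mathrm{OPT}>0$.

**The parameter $\ell$.** If user $i$ is first rewarded at time $\tau$, then $G_i\le e^\ell x_{\tau,i}$. Since $1-z\le\ln(1/z)$, every trajectory satisfies

$$\sum_t\frac{x_{t,i}^{\theta}-x_{t-1,i}^{\theta}}{x_{t,i}^{\theta}}\ \le\ 1+\sum_{t>\tau}\theta\ln\frac{x_{t,i}}{x_{t-1,i}}\ \le\ 1+\theta\ell\qquad(\theta>0).\tag{2}$$

If $i$ is never rewarded, the left side is zero.

## 4 Problem Formulation

### 4.1 Table Policies

**Definition 1.** A *$k$-table* $Q$ assigns $k$ vectors in $\mathbb R^n_{\ge0}$ to each state-action pair. At time $t$, its policy $\pi_Q$ plays an action holding a vector $q$ that maximizes $\mathrm{NSW}(x_{t-1}+\gamma^{t-1}q)$ among the vectors at $s_t$. Ties are broken by a fixed order on the actions of each state. The *loss of $k$-tables* on an MOMDP is

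$$\Gamma_k=\mathrm{OPT}\big/\sup\nolimits_Q J(\pi_Q).$$

Rule (1) is the case $k=1$. A $k$-table amounts to running (1) after listing every action $k$ times.

### 4.2 The Table of Welfare Q-Learning

The update in [1] moves $\mathbf Q(s,a)$ toward $R(s,a)+\gamma\mathbf Q(s',a^*)$, where $a^*$ maximizes $\mathrm{NSW}(\mathbf Q(s',\cdot))$. Two examples show why we need a different table.

*Example (No fixed point).* Take one state and two looping actions with rewards $(1,0)$ and $(0,1)$. At a fixed point where $a^*$ is the first action, the two entries would be $(\frac1{1-\gamma},0)$ and $(\frac{\gamma}{1-\gamma},1)$. The second has greater NSW, a contradiction. The other case is symmetric. Thus the contraction lemma stated in [1] does not hold in general, and we do not use it.

*Example (Zero welfare).* One action leads to a final reward of $(4,0)$ or $(0,4)$ with equal probability. Another leads to $(1,1)$. The expected returns are $\gamma(2,2)$ and $\gamma(1,1)$, so (1) takes the first action and earns zero. This is the interference described in [5].

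## 5 Lower Bounds

We first show that the loss of stationary policies is not bounded by any function of $n$ and $\ell$.

**Theorem 1.** *For all $n\ge2$, $N\ge1$ and $\gamma\in(0,1)$, there is an MOMDP with $O(nN)$ states and rewards in $\{0,1\}^n$ on which every stationary policy, randomized or not, has value at most $(4/N)^{n-1}\,\mathrm{OPT}$.*

*Proof.* The start state leads to $n-1$ blocks in series. After the last block, user $n$ receives its only reward.

Block $j$ has $N$ stages of two steps each. Stage $k$ begins, with probability $\delta_k$, in a state that pays user $j$ one unit, and otherwise in a state that pays nothing. Both lead to the same choice state, where two actions are offered:

- *Stay*, available for $k<N$, reaches stage $k+1$ with probability $1/2$ and otherwise ends the episode.
- *Leave* enters a reward-free corridor, which exits the block exactly $2N$ steps after the block began.

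Set $\delta_k=\delta\,2^{k-1}\gamma^{-2kp}$, with $\delta>0$ so small that $\sum_k\delta_k\le1/2$. Let $X_j=(\sum_{k\text{ paid}}\gamma^{2k})^p$ if the agent leaves block $j$, and $X_j=0$ otherwise. Then $\mathrm{NSW}(G)$ is a fixed constant times $\prod_jX_j$.

Condition on any history reaching block $j$. Leaving at the first payment gives

$$\mathbb E X_j\ge\sum_{k=1}^N\tfrac12\,2^{-(k-1)}\delta_k\gamma^{2kp}=N\delta/2.$$

Within the block, a stationary policy is a mixture of plans "leave at stage $m$", chosen independently of the payments. By subadditivity of $z^p$, each plan gives

$$\mathbb E X_j\le2^{-(m-1)}\sum_{k\le m}\delta_k\gamma^{2kp}\le2\delta.$$

Multiplying over the blocks proves the theorem. ∎

Rule (1) has a subtler limitation. When only one user's reward varies, the rule can switch between two actions only once. We build states at which the right action is the same for small and large totals, but different for totals in between.

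**Theorem 2.** *Fix $n\ge2$. There are MOMDPs with rewards in $\{0,1\}^n$ and arbitrarily large $\ell=\ln\frac1{1-\gamma}$ on which*

$$\Gamma_1=\Omega\big((\ell/\log\ell)^{(n-1)/2}\big).$$

*Proof.* Fix an integer $g\ge2$ and put $\mu=1/g$, $N=g^2$ and $K=4N^2$. Time is divided into *rounds* of $K^{nN}$ steps, padded with corridors, and each nonterminal state records the time. The agent passes through $n-1$ *ladders* of $4N$ rounds each, after which user $n$ receives one unit.

*Construction.* Ladder $j$ has levels $1,\dots,N$. The environment draws $h$ uniformly from $[N]$, waits $2h$ rounds, and spends one round moving the agent up to level 1.

Each upward move into level $i$ independently carries a *prize* with probability $\mu$. The prize is a corridor paying user $j$ a total of $K^{n(i-1)}$ unit rewards. We call $K^{i-1}$ its *worth*.

An agent at level $i$ after round $2h'+i$ is in a single state $(h',i)$, however it arrived. Its next round is determined by one of two actions:

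- *Gate* moves up with probability $(1-\mu)/K$, moves down with probability $1/2$, and otherwise ends the episode.
- *Pass* leads to a further choice. *Climb* moves up with probability $1/K$ and otherwise ends the episode. *Descend* moves down with certainty.

From $(h,i)$, an upward move leads to $(h,i+1)$ and a downward move to $(h+1,i-1)$. Moving down from level 1 *completes* the ladder, and the agent waits out the remaining rounds. Moving up from level $N$, or running out of rounds, ends the episode.

Episodes last at most $T=4nNK^{nN}$ steps. Take $\gamma=1-1/(2T)$, so that $\gamma^T\ge1/2$ and $\ell=\Theta(ng^2\log g)$. Let $X_j$ be the $p$-th power of user $j$'s undiscounted total if ladder $j$ is completed, and zero otherwise. Then

$$\tfrac12\prod\nolimits_jX_j\le\mathrm{NSW}(G)\le\prod\nolimits_jX_j.$$

Below we condition on an arbitrary history reaching ladder $j$. The *first ascent* is the part of the ladder before any downward move.

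*A good policy.* On the first ascent, choose Gate immediately after a prize, and otherwise Pass and Climb. After a downward move, always Pass and Descend. Each move of the first ascent goes up with probability $(1-\mu^2)/K$. Hence

$$\mathbb EX_j\ge\sum_{i=1}^N(1-\mu^2)^{i-1}\frac\mu2\ge\frac g4.$$

*A table policy.* Fix a 1-table. We show that $\mathbb EX_j\le5$. By subadditivity, $X_j$ is at most the total worth of the prizes collected, counted only if the ladder is completed. We split these prizes into three kinds.

**(a) Prizes on the first ascent that are followed by another upward move.** After the prize, at most $N$ moves are attempted up to and including the next upward move. Each goes up with probability at most $1/K$. The first ascent reaches level $i$ with probability at most $K^{-(i-1)}$, so these prizes contribute at most $N^2/K$.

**(b) Prizes after the first ascent.** Let $v_i$ be the expected number of upward moves into level $i$, and let $u_i$ count only those after the first ascent. Then $v_1=1$ and $u_1=0$. Each arrival at level $i$ from above is matched by an earlier upward move into level $i+1$. Therefore

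$$v_{i+1}\le(v_i+v_{i+1})/K,\qquad u_{i+1}\le(u_i+v_{i+1})/K.$$

The first inequality gives $K^{i-1}v_i\le(1+\frac1{K-1})^N\le e$. The second then gives $K^iu_{i+1}\le K^{i-1}u_i+e/K$. These prizes contribute at most $\sum_iK^{i-1}u_i\le eN^2/K$.

**(c) Prizes on the first ascent that are followed only by downward moves.** Let $z$ be user $j$'s discounted total at state $(h,i)$. Three disjoint ranges of $z$ matter:

- *Low*, $z\le2K^{n(i-2)}$. This contains the first ascent with no prize at level $i$.
- *Middle*, $\frac12K^{n(i-1)}\le z\le2K^{n(i-1)}$. This contains the first ascent with a prize at level $i$.
- *High*, $z\ge\frac12K^{ni}$. This contains every history with a prize from a higher level.

At this state the time and the other users' totals are fixed. The difference between the $n$-th powers of the two scores in (1) is therefore affine in $z$. So the set of $z$ at which Gate is chosen is closed upward or closed downward.

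Call the state *shut* if Gate is chosen nowhere in the middle range. Otherwise, call it *low* if Gate is chosen throughout the low range. In the remaining case Gate is chosen throughout the high range, and we call the state *high*.

Given $h$, let $w_iK^{-(i-1)}$ be the probability that the first ascent reaches level $i$. An upward move from level $N$ counts as reaching level $N+1$. Then $1=w_1\ge w_2\ge\cdots\ge w_{N+1}\ge 0$. Let $b_iK^{-(i-1)}$ be the probability that the first ascent reaches level $i$, collects a prize there, and next moves down. Then $b_i\le\mu w_i$.

At a shut state, such a downward move uses Descend and gives up the chance to move up. Hence $b_i\le w_i-w_{i+1}$. At a low state, all first-ascent arrivals without a new prize use Gate. Hence $w_i-w_{i+1}\ge(1-\mu)\mu w_i\ge b_i/2$. Summing over $i$, shut and low states contribute at most 2.

A prize collected at a high state $(h,i)$ must be carried down the diagonal $(h+1,i-1),(h+2,i-2),\dots$. At each high state on the way, the agent chooses Gate and continues downward with probability $1/2$. The $r$-th lowest high state on a diagonal therefore contributes at most $2^{-(r-1)}\mu/N$, where $1/N$ is the probability of its $h$. Fewer than $2N$ diagonals meet a first ascent, so high states contribute at most $4\mu\le2$.

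Altogether, $\mathbb EX_j\le(1+e)N^2/K+4\le5$. Multiplying over the ladders gives $\Gamma_1\ge\frac12(g/20)^{n-1}$. Finally, $g=\Theta(\sqrt{\ell/\log\ell})$ for fixed $n$. ∎

## 6 Optimizing Welfare

### 6.1 Coalition Q-Learning

Our algorithm departs from Welfare Q-Learning in two ways.

1. It stores a number $C(s,a,U)$ for a *coalition* $U$ of users. Informally, $C(s,a,U)^n$ measures the product of their future rewards.
2. At each step it chooses a coalition to be paid from the future, and credits everyone else with what they already have. Future rewards are scaled down by $\lambda=1/(1+\ell)$, which limits the cost of waiting for them.

Fix a family $\mathcal U$ of coalitions. We use either the *full family* of all subsets of $[n]$, or a *chain* $\emptyset\subset U^1\subset\dots\subset U^n=[n]$ with $|U^k|=k$. There are $n!$ chains. Write $C(s,U)=\max_a|C(s,a,U)|$ and fix $C(s,\emptyset)=1$.

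The identity $(r+\gamma v)^U=\sum_{V\subseteq U}r^{U\setminus V}\gamma^{|V|}v^V$ suggests the target

$$B_C(r,s',U)=\Big(\sum_{V\in\mathcal U,\ V\subseteq U}r^{U\setminus V}\,\gamma^{|V|}\,C(s',V)^n\Big)^{p}.$$

**Definition 2.** At time $t$, the *score* of an action $a$ and a nonempty $U\in\mathcal U$ is

$$S_t(a,U)=x_{t-1}^{[n]\setminus U}\,(\lambda\gamma^{t-1})^{|U|}\,C(s_t,a,U)^n.$$

An action is *greedy for $C$* if it belongs to a pair of maximum score.

> **Algorithm 1: Coalition Q-Learning**
>
> **Parameters:** family $\mathcal U$, step sizes $\alpha_1,\alpha_2,\ldots\in[0,1]$, exploration rate $\epsilon$.
>
> Initialize $C(s,a,U)=0$ for all nonempty $U\in\mathcal U$. At each step $t$ of each episode:
>
> 1. Play a random action with probability $\epsilon$, and otherwise an action greedy for $C$.
> 2. Observe $r$ and $s_{t+1}$. Suppose this is the $k$-th use of $(s_t,a_t)$ overall.
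> 3. Simultaneously for all nonempty $U\in\mathcal U$, set
> $$C(s_t,a_t,U)\leftarrow(1-\alpha_k)\,C(s_t,a_t,U)+\alpha_k\,B_C(r,s_{t+1},U).$$

#### 6.1.1 Convergence

We use the following standard result.

**Lemma 1** (Tsitsiklis [14, Theorem 3]). *Let $F:\mathbb R^d\to\mathbb R^d$ be a contraction in a weighted maximum norm, and let $\alpha_k\in[0,1]$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Suppose coordinates are selected for update on the basis of the past, each infinitely often. Let the $k$-th update of coordinate $j$ be $z_j\leftarrow(1-\alpha_k)z_j+\alpha_k(F_j(z)+\xi)$, where $\xi$ has conditional mean zero and conditional variance at most a constant times $1+\|z\|^2$. Then $z$ converges almost surely to the fixed point of $F$.*

**Theorem 3.** *The operator $(\mathcal BC)(s,a,U)=\mathbb E_{s'\sim P(\cdot\mid s,a)}B_C(R(s,a),s',U)$ has a unique fixed point $C^*$. Suppose that $\sum\alpha_k=\infty$, that $\sum\alpha_k^2<\infty$, and that every nonterminal state-action pair is used infinitely often. Then the table of Algorithm 1 converges to $C^*$ almost surely.*

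*Proof.* Let $\bar R\ge1$ bound all rewards. For $w\ge1$, define $\|C\|=\max|C(s,a,U)|/w^{|U|}$, the maximum being over all entries with $U\ne\emptyset$. The target $B_C$ is the $n$-norm of a vector indexed by $V$, so

$$|B_C-B_{C'}|\le\sum_{\emptyset\ne V\subseteq U}\big(r^{U\setminus V}\gamma^{|V|}\big)^p\,w^{|V|}\,\|C-C'\|\le\Big(\gamma^p+\frac{2^n\bar R}{w}\Big)w^{|U|}\,\|C-C'\|.$$

The last step separates $V=U$ from the proper subsets. For large $w$, this makes $\mathcal B$ a contraction.

The fixed point is zero at terminal states, as is the algorithm's table. On the other entries, each target is an unbiased sample of $\mathcal BC$ and has size $O(1+\|C\|)$. Lemma 1 applies. ∎

#### 6.1.2 Approximation

**Theorem 4.** *Let $\rho=e(1+\ell)(1+\ell/n)^{n-1}$, and let $\pi$ be any policy that is always greedy for $C^*$.*

1. *With the full family, $J(\pi)\ge\mathrm{OPT}/\rho$.*
2. *With the full family and deterministic transitions, $J(\pi)\ge\mathrm{OPT}/(e(1+\ell))$.*
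3. *With a uniformly random chain, $\mathbb E\,J(\pi)\ge\mathrm{OPT}/(n!\,\rho)$.*

*The same bounds hold with $\liminf_kJ(\pi_k)$ in place of $J(\pi)$, whenever $\pi_k$ is greedy for $C_k$ and $C_k\to C^*$.*

Since $(1+\ell/n)^n\le e^\ell$, the factor $\rho$ is also bounded independently of $n$. For rewards in $\{0,1\}^n$ and $\gamma=1/2$ it is below 10, whereas Theorem 1 makes the stationary loss arbitrarily large.

The entry $C^*(s_1,[n])$ need not be the value of any policy, because different coalitions plan on different future actions. We compare it with the greedy policy in Lemma 2 and with the optimum in Lemma 3. In both proofs, $\mathbb E_t$ conditions on the history through $a_t$, which determines $y_t$ and $x_t$. Sums over $V$ range over the members of $\mathcal U$ contained in $U$. For nonempty $U$, the fixed-point equation reads

$$\gamma^{(t-1)|U|p}\,C^*(s_t,a_t,U)=\mathbb E_t\Big[\Big(\sum_Vy_t^{U\setminus V}\gamma^{t|V|}C^*(s_{t+1},V)^n\Big)^p\Big].\tag{3}$$

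**Lemma 2** (Greedy selection realizes the table). *There is a constant $D$, depending only on the MOMDP and $\mathcal U$, such that every policy that is greedy for $C^*$ during its first $T$ steps satisfies*

$$J(\pi)\ge\frac{C^*(s_1,[n])}{e(1+\ell)}-D\gamma^{Tp}.$$

*Proof.* Define the potential

$$\Psi_t=\max_{U\in\mathcal U}\ x_{t-1}^{[n]\setminus U}(\lambda\gamma^{t-1})^{|U|}C^*(s_t,U)^n,$$

where $U=\emptyset$ is now allowed. Let $b_{t,i}=\lambda y_{t,i}/x_{t,i}$ and $f_t=\prod_i(1+b_{t,i})$. We claim that for $t\le T$,

$$\Psi_t^p\le f_t^p\ \mathbb E_t[\Psi_{t+1}^p].\tag{4}$$

If $U=\emptyset$ attains the maximum, then $\Psi_t=x_{t-1}^{[n]}\le x_t^{[n]}\le\Psi_{t+1}$ and (4) holds. Otherwise, greediness gives $\Psi_t=S_t(a_t,U)$ for some nonempty $U$. By (3),

$$\Psi_t^p=\mathbb E_t\Big[\Big(\sum_Vx_{t-1}^{[n]\setminus U}(\lambda y_t)^{U\setminus V}(\lambda\gamma^t)^{|V|}C^*(s_{t+1},V)^n\Big)^p\Big].$$

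Since $x_{t-1}\le x_t$ and $\lambda y_{t,i}=b_{t,i}x_{t,i}$, the term for $V$ is at most

$$b_t^{U\setminus V}\,x_t^{[n]\setminus V}(\lambda\gamma^t)^{|V|}C^*(s_{t+1},V)^n\le b_t^{U\setminus V}\,\Psi_{t+1}.$$

Also $\sum_Vb_t^{U\setminus V}\le f_t$. This proves (4).

By (2) with $\theta=1$, each user has $\sum_tb_{t,i}\le\lambda(1+\ell)=1$. Hence $f_1\cdots f_T\le e^n$ on every trajectory. Iterating (4) gives

$$\lambda\,C^*(s_1,[n])=\Psi_1^p\le\mathbb E\big[(f_1\cdots f_T\,\Psi_{T+1})^p\big]\le e\ \mathbb E[\Psi_{T+1}^p].$$

In $\Psi_{T+1}$, the term for $\emptyset$ is at most $G^{[n]}$. Every other term is $O(\gamma^T)$, uniformly over trajectories. Thus $\Psi_{T+1}^p\le\mathrm{NSW}(G)+D\gamma^{Tp}$, and the lemma follows. ∎

**Lemma 3** (The table bounds the optimum). *Let $\Lambda=1+\ell/n$. For the full family,*

$$\mathrm{OPT}\le\Lambda^{n-1}C^*(s_1,[n]),$$

*and the factor $\Lambda^{n-1}$ can be omitted if transitions are deterministic. For chains,*

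$$\mathrm{OPT}\le\Lambda^{n-1}\sum_{\text{chains }\mathcal U}C^*_{\mathcal U}(s_1,[n]).$$

*Proof.* Run an arbitrary policy. For each user define

$$d_{t,i}=x_{t,i}^p-x_{t-1,i}^p,\qquad u_{t,i}=d_{t,i}/x_{t,i}^p,\qquad m_{t,i}=\Lambda-\sum_{k\le t}u_{k,i}.$$

By (2) with $\theta=p$, the remaining budget $m_{t,i}$ is nonnegative. Since $z^p\ge z$ on $[0,1]$, we have $u_{t,i}x_{t,i}\le y_{t,i}$. Consequently,

$$d_{t,i}=u_{t,i}^{1-p}(u_{t,i}x_{t,i})^p\le u_{t,i}^{1-p}\,y_{t,i}^p.\tag{5}$$

For $U\in\mathcal U$, set

$$Z_t(U)=(m_{t-1}^U)^{1-p}\,\gamma^{(t-1)|U|p}\,C^*(s_t,U).$$

Then $Z_t(\emptyset)=1$ and $Z_1([n])=\Lambda^{n-1}C^*(s_1,[n])$.

Because $m_{t-1}=u_t+m_t$, we have $m_{t-1}^U\ge\sum_Vu_t^{U\setminus V}m_t^V$. Apply (3), then Hölder's inequality $(\sum A_V)^{1-p}(\sum B_V)^p\ge\sum A_V^{1-p}B_V^p$, and then (5):

$$\begin{aligned}Z_t(U)&\ge\mathbb E_t\Big[\Big(\sum_Vu_t^{U\setminus V}m_t^V\Big)^{1-p}\Big(\sum_Vy_t^{U\setminus V}\gamma^{t|V|}C^*(s_{t+1},V)^n\Big)^p\Big]\\&\ge\mathbb E_t\Big[\sum_Vd_t^{U\setminus V}Z_{t+1}(V)\Big].\end{aligned}$$

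This also holds for $U=\emptyset$. Iterating $T$ times and keeping only the terms that end at $\emptyset$ gives

$$\Lambda^{n-1}C^*(s_1,[n])\ge\mathbb E\Bigg[\sum_{\substack{[n]=U_1\supseteq\dots\supseteq U_{T+1}=\emptyset\\ \text{all }U_t\in\mathcal U}}\ \prod_{t=1}^Td_t^{U_t\setminus U_{t+1}}\Bigg].\tag{6}$$

A decreasing sequence from $[n]$ to $\emptyset$ assigns to each user the time at which that user is removed. For the full family, every assignment occurs exactly once. The sum in (6) is then

$$\prod_i\sum_{t\le T}d_{t,i}=\mathrm{NSW}(x_T).$$

Every decreasing sequence also lies in at least one chain, so the sums for the $n!$ chains add up to at least $\mathrm{NSW}(x_T)$. Letting $T\to\infty$ proves both inequalities.

With deterministic transitions, (3) contains no expectation. Raise it to the $n$-th power and iterate in the same way, with $y_t$ in place of $d_t$. For the full family this gives $C^*(s_1,[n])^n\ge x_T^{[n]}$ on every trajectory. ∎

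*Proof of Theorem 4.* Let $T\to\infty$ in Lemma 2 and apply Lemma 3.

For the last assertion, fix $T$. There are finitely many histories of length at most $T$. So for large $k$, every action greedy for $C_k$ at such a history is also greedy for $C^*$. Apply Lemma 2, then let $k\to\infty$ and $T\to\infty$. ∎

*Remark.* Exponential dependence on $n$ is to be expected. Given a 3-SAT formula with $n$ clauses, let the agent set the variables in turn, and reward each clause whenever one of its literals becomes true. Positive welfare is possible exactly when the formula is satisfiable. Under the Exponential Time Hypothesis [15], no deterministic planner attains any finite approximation factor in time $2^{o(n)}$ times a polynomial.

### 6.2 Tables for the Original Rule

We now answer the question posed in the introduction.

**Theorem 5.** *On every MOMDP,*

$$\Gamma_{n-1}\le n!\,\rho\qquad\text{and}\qquad\Gamma_1\le n!\,e^\ell.$$

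*In particular, with two users, $\Gamma_1\le e(1+\ell)(2+\ell)$.*

*Proof.* **First bound.** By Lemma 3, some chain $\mathcal U$ has $C^*(s_1,[n])\ge\mathrm{OPT}/(n!\,\Lambda^{n-1})$. At each state $s$, choose for each of the $n$ nonempty sets $U\in\mathcal U$ an action $a_U$ maximizing $C^*(s,\cdot,U)$.

If all the $a_U$ coincide, give that action the all-ones vector and fill the other slots at $s$ with zero. That action is then always selected, and it is always greedy for $C^*$.

Otherwise, each action is chosen for at most $n-1$ sets. For a large number $M$, give $a_U$ the vector $q(U)$ with

$$q(U)_i=\begin{cases}\lambda\,\big(M\,C^*(s,U)^n\big)^{1/|U|}&i\in U,\\0&i\notin U,\end{cases}$$

and fill unused slots with zero. At any fixed history ending in $s$,

$$\frac1M\,\mathrm{NSW}\big(x_{t-1}+\gamma^{t-1}q(U)\big)^n\longrightarrow S_t(a_U,U)\qquad(M\to\infty).$$

The corresponding limit for a zero vector is zero. If the maximum score is positive, the table therefore selects a greedy action for all large $M$. If the maximum score is zero, every action is greedy.

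Thus, for each $T$, some $(n-1)$-table is greedy for $C^*$ during the first $T$ steps. Lemma 2 gives $\sup_QJ(\pi_Q)\ge\mathrm{OPT}/(n!\,\rho)$.

**Second bound.** Rescaling one user's rewards and table entries changes neither (1) nor $\Gamma_1$. We may therefore assume that each user's smallest positive reward is 1. Let $\tau_i$ be the time of user $i$'s first reward, and let $Y=\prod_i\gamma^{(\tau_i-1)p}$, with $\gamma^\infty=0$. Then

$$Y\le\mathrm{NSW}(G)\le e^\ell\,Y.$$

Let $U_t$ be the set of users not rewarded before time $t$, so that $Y=\prod_t\gamma^{p|U_{t+1}|}$. Maximizing $\mathbb EY$ is a finite decision problem on the pairs $(s,U)$, with discount at most $\gamma^p$ until $U=\emptyset$. It has an optimal deterministic policy $\sigma(s,U)$, and $\mathbb E_\sigma Y\ge e^{-\ell}\,\mathrm{OPT}$.

The sets $U_t$ decrease. So for some chain, the trajectories with all $U_t$ in that chain contribute at least a $1/n!$ fraction of $\mathbb E_\sigma Y$. Relabel the users so that its nonempty sets are $\{j,\dots,n\}$.

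Let $\chi_j(s,a)$ be 1 if $\sigma(s,\{j,\dots,n\})=a$ and 0 otherwise, with $\chi_{n+1}=0$. Choose $\eta>0$ with $(1+2\eta)^n<2$, and define

$$Q_i(s,a)=\eta\,2^{\chi_i(s,a)-\chi_{i+1}(s,a)}.$$

Suppose $U_t=\{j,\dots,n\}$. In $\prod_i(x_{t-1,i}+\gamma^{t-1}Q_i(s_t,a))$, the coordinates $i\ge j$ contribute exactly $(\gamma^{t-1}\eta)^{n-j+1}2^{\chi_j(s_t,a)}$. Each coordinate $i<j$ has $x_{t-1,i}\ge\gamma^{t-1}$, so it contributes between $x_{t-1,i}$ and $(1+2\eta)x_{t-1,i}$. Hence $\sigma(s_t,U_t)$ is the unique maximizer.

The policy $\pi_Q$ therefore agrees with $\sigma$ while $U_t$ is a nonempty member of the chain. It follows that

$$J(\pi_Q)\ge\mathbb E_{\pi_Q}Y\ge e^{-\ell}\,\mathrm{OPT}/n!.\qquad∎$$

## 7 Future Work

For two users, Theorems 2 and 5 place the worst-case loss of rule (1) between $\ell^{1/2-o(1)}$ and $O(\ell^2)$. We have not determined the exponent. For three or more users, our polylogarithmic bound needs $n-1$ vectors per action. With a single vector we have proved only that the worst-case loss lies between $\ell^{(n-1)/2-o(1)}$ and $n!\,e^\ell$. Finally, our convergence result is asymptotic, and we have run no experiments. Finite-sample rates and a version with function approximation remain to be studied.
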